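# Sharp Asymptotics of Crystallization Learning: Consistency Threshold, Minimax Rates and Limit Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystallization learning estimates a regression function at a target point from the Delaunay simplices within $L$ steps of it. The existing theory asserts consistency as $L\to\infty$ and gives no rate. We show that, whenever the feature density is bounded away from zero and infinity near the target, the method is consistent if and only if $L\to\infty$ and $L^d/n\to0$. For smoothness $s\le2$, its worst-case mean squared error has the exact order $L^{-d}+(L^d/n)^{2s/d}$. The unmodified estimator therefore attains the minimax rate without a logarithmic factor, even at jump points of the density. At continuity points, we prove that the crystal is asymptotically a ball, find the leading constants of the bias and variance, and establish asymptotic normality. The stochastic version with energy budget $\Lambda$ has the same limit distribution as the deterministic version with $L=\sqrt{2\Lambda}$.

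**Keywords:** Crystallization, Delaunay triangulation, First-passage percolation, Minimax rate, Nonparametric regression.

## 1. Introduction

The accuracy of a local regression method is governed by the neighborhood on which it is fitted. For kernel methods this neighborhood is prescribed, and the resulting bias and variance are classical (Stone, 1980; Ruppert and Wand, 1994). A neighborhood grown on a triangulation adapts to the data, but its size and shape must be derived before its statistical behavior can be understood.

Let $x_1,\dots,x_n$ be i.i.d. feature points with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed, and let
$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The errors are i.i.d. and independent of the features, with mean zero and variance $\sigma^2\in(0,\infty)$. To estimate $\mu(z)$, Gu and Yin (2021, 2025) proposed crystallization learning, a weighted linear fit to the vertices of the Delaunay simplices within topological distance $L$ of the target $z$. The main result of Gu and Yin (2025), their Theorem 3, states that $E\{\hat\mu(z)-\mu(z)\}^2\to0$ if $\mu$ is differentiable, $f$ is positive and bounded, and $L\to\infty$. To our knowledge, no convergence rate or limit distribution is known for this estimator.

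Related results do not fill this gap. Hu et al. (2022) obtained near-minimax rates for a different estimator, based on total variation over the Voronoi diagram. Bettinger et al. (2026) showed that unweighted averages over shape-regular sets from a fixed VC class are optimal for Lipschitz functions up to logarithms. Crystallization learning instead uses random degree weights on a union of a growing number of simplices.

Our geometric arguments draw on first-passage percolation. Vahidi-Asl and Wierman (1990, 1992) proved the existence of a time constant and a limit shape for homogeneous planar Voronoi and Delaunay graphs. Pimentel and Rossignol (2012) developed block estimates for Poisson intensities comparable to Lebesgue measure, and Hwang et al. (2016) passed from homogeneous to general densities for power-weighted shortest paths. We borrow these strategies, along with the path-skeleton counting of Grimmett and Kesten (1984) and the stabilization idea of Penrose and Yukich (2003). The versions we need are proved below.

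This paper makes three contributions. (i) We find the exact order of the risk, which yields the minimax rate and a necessary and sufficient condition for consistency. The condition shows that the earlier theorem needs an upper restriction on $L$ and does not need differentiability. (ii) We identify the leading constants of the risk and prove a central limit theorem. (iii) We extend the limit theorem to stochastic crystallization learning.

Sections 2 and 3 define the two estimators. Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–F.

## 2. Crystallization Learning

### 2.1 Crystals of Delaunay Simplices

We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $\mathcal B(x,r)$ for the closed ball. A closed ball is *empty* if its interior contains no feature point. The Delaunay simplices are the $d$-simplices spanned by feature points whose circumballs are empty. Almost surely they triangulate the convex hull of the sample.

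Two simplices are *neighbors* if they share a facet, and the *topological distance* $\Delta$ is the corresponding graph distance. Let $\mathcal S(z)$ be the simplex containing $z$. The *depth* of a simplex is its distance from $\mathcal S(z)$, and the crystal of depth $L\ge1$ is
$$\mathcal N_L=\{\mathcal S:\Delta(\mathcal S(z),\mathcal S)\le L\}.$$
Let $\mathcal C_L$ be the union of its simplices, $\mathbb V$ its vertex set, and $T=\max_{x_i\in\mathbb V}|x_i-z|$. Let $D_L(x_i)$ be the number of simplices of $\mathcal N_L$ with vertex $x_i$.

### 2.2 The Weighted Least Squares Estimator

The estimator of Gu and Yin (2025) is $\hat\mu(z)=\hat\alpha$, where
$$(\hat\alpha,\hat\beta)=\arg\min_{\alpha,\beta}\sum_{x_i\in\mathbb V}w_i\{y_i-\alpha-\beta^{\mathsf T}(x_i-z)\}^2,\tag{2}$$
$$w_i=D_L(x_i)\exp(-|x_i-z|^2/m),\qquad m=\frac1{\#\mathbb V}\sum_{x_i\in\mathbb V}|x_i-z|^2.\tag{3}$$
It is a linear smoother that reproduces affine functions:
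$$\hat\mu(z)=\sum_i\ell_iy_i,\qquad\sum_i\ell_i=1,\qquad\sum_i\ell_i(x_i-z)=0.\tag{4}$$
Its conditional variance given the features is $\sigma^2U$, where $U=\sum_i\ell_i^2$. If $z$ is outside the convex hull of the sample, we set all $\ell_i=0$.

## 3. Stochastic Crystallization Learning

The stochastic search (Gu and Yin, 2025, Algorithm 3, with their energy distribution (5)) maintains a queue, which we take to be first-in first-out. It starts from $\mathcal S(z)$ with energy zero. When a simplex of energy $e$ is processed, its neighbors are visited in random order. Each neighbor $\mathcal S$ not yet accepted draws an exponential loss $\lambda$ with mean $\Delta(\mathcal S(z),\mathcal S)$. If $e+\lambda\le\Lambda$, it is accepted and joins the queue with energy $e+\lambda$.

Let $\mathcal N_\Lambda^{(1)},\dots,\mathcal N_\Lambda^{(B)}$ be the accepted sets in $B$ independent runs. The estimator is again (2), fitted to all their vertices. In (3), $D_L(x_i)$ is replaced by its average over the runs, and $m$ is the mean of $|x_i-z|^2$ weighted by the fraction of runs that contain $x_i$.

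## 4. Asymptotic Theory

Our basic assumption concerns only a neighborhood of the target.

**Condition (A).** There is $r_0\in(0,1]$ such that $f$ lies between two positive constants on $W=\mathcal B(z,r_0)$.

After decreasing $r_0$, we assume that $\mathbb P(x_1\in W)\le1/2$. The density may be discontinuous in $W$ and is arbitrary outside it. A local lower bound is also used, through the minimum of $f$ over a small ball, in Appendix C of Gu and Yin (2025). Positive constants $c,C,c_0,C_1,\dots$ depend only on $d,f,z,r_0$, and $C_q$ may also depend on $q$.

### 4.1 Size and Shape of the Crystal

**Theorem 1.** *(i) Under (A), there are $c_0,c_1,C_1$ such that, for $1\le L\le c_0n^{1/d}$ and every $q\ge1$,*
$$\mathbb P\big\{\mathcal B(z,c_1Ln^{-1/d})\subset\mathcal C_L\subset\mathcal B(z,C_1Ln^{-1/d})\big\}\ge1-C_qL^{-q}.$$
*Throughout this range, $T=O_p(Ln^{-1/d})$ and $\#\mathcal N_L=O_p(L^d)$.*

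*(ii) There is $\gamma_d\in(0,\infty)$, depending only on $d$, with the following property. Suppose that $f$ is continuous and positive at $z$, $L\to\infty$ and $L^d/n\to0$, and put*
$$h=\gamma_dL\{nf(z)\}^{-1/d}.\tag{5}$$
*Then, for every $\varepsilon\in(0,1)$,*
$$\mathbb P\big\{\mathcal B(z,(1-\varepsilon)h)\subset\mathcal C_L\subset\mathcal B(z,(1+\varepsilon)h)\big\}\to1.$$

For fixed $L$, Theorem 2 of Gu and Yin (2025) gives $T=O_p(n^{-\rho/d})$ for every $\rho<1$. Part (i) reaches $\rho=1$ and determines the dependence on $L$. It also shows that the number of simplices grows polynomially in $L$, whereas the earlier bound was $O(d^L)$.

### 4.2 Risk and Consistency

For $s\in(0,2]$ and $H>0$, let $\mathcal F(s,H)$ consist of all $\mu$ such that $E\mu(x_1)^2\le H^2$, $|\mu(z)|\le H$, and, for some vector $g$ with $|g|\le H$,
$$|\mu(x)-\mu(z)-g^{\mathsf T}(x-z)|\le H|x-z|^s\qquad(x\in W).$$

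**Theorem 2.** *Under (A), for all $1\le L\le c_0n^{1/d}$,*
$$c\left\{\frac{\sigma^2}{L^d}+H^2\Big(\frac{L^d}n\Big)^{2s/d}\right\}\le\sup_{\mu\in\mathcal F(s,H)}E\{\hat\mu(z)-\mu(z)\}^2\le C\left\{\frac{\sigma^2}{L^d}+H^2\Big(\frac{L^d}n\Big)^{2s/d}\right\}.\tag{6}$$

The choice $L\asymp n^{2s/\{d(2s+d)\}}$ gives the rate $n^{-2s/(2s+d)}$, which is minimax under Gaussian errors (Stone, 1980).

The expectation in (6) is unconditional, and no ridge term or truncation is used. This requires an argument, because ordinary local linear regression with a compactly supported kernel can have infinite unconditional variance (Seifert and Gasser, 1996). The key here is that the crystal always contains a simplex surrounding $z$.

**Theorem 3.** *Under (A), the following are equivalent for a sequence of positive integers $L=L_n$.*

*(a) $L\to\infty$ and $L^d/n\to0$.*

*(b) $E\{\hat\mu(z)-\mu(z)\}^2\to0$ for every $\mu$ that satisfies $E\mu(x_1)^2<\infty$, is bounded near $z$, and has $z$ as a Lebesgue point.*

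*(c) The same convergence holds for every infinitely differentiable $\mu$ with compact support.*

Statement (b) covers every square-integrable $\mu$ that is continuous at $z$. The moment condition is not needed for convergence in probability. The implication (c)$\Rightarrow$(a) shows that $L\to\infty$ alone does not give consistency, even when $f$ is Gaussian.

### 4.3 Leading Constants and Limit Distribution

Let $K$ be the probability density proportional to
$$\exp\{-(d+2)|u|^2/d\}\,1_{\{|u|\le1\}}.$$
For a unit-rate Poisson process, let $D(\xi)$ be the number of Delaunay simplices with vertex $\xi$. Define $\kappa_k=E\sum_{\xi\in[0,1]^d}D(\xi)^k$, where the sum runs over points of the process. Put
$$\theta_d=\frac{\kappa_2}{\kappa_1^2},\qquad\omega_d=\theta_d\int K^2,\qquad b=\frac12\operatorname{tr}\{\nabla^2\mu(z)\}\int u_1^2K(u)\,du.$$

**Theorem 4.** *Suppose that $f$ is continuous and positive at $z$, $\mu$ is twice differentiable at $z$, and $E\mu(x_1)^2<\infty$. If $L\to\infty$ and $L^d/n\to0$, then*
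$$E\{\hat\mu(z)-\mu(z)\}^2=\frac{\sigma^2\omega_d}{(\gamma_dL)^d}+b^2h^4+o(L^{-d}+h^4).\tag{7}$$
*If also $L=O(n^{4/\{d(d+4)\}})$, then*
$$(\gamma_dL)^{d/2}\{\hat\mu(z)-\mu(z)-bh^2\}\to N(0,\sigma^2\omega_d)\quad\text{in distribution}.\tag{8}$$

Thus crystallization learning behaves like local linear regression with kernel $K$ and bandwidth (5), except that the degree weights multiply the variance by $\theta_d\ge1$. In the plane, $\kappa_1=6$ and numerically $\kappa_2\approx37.78$ (Okabe et al., 2000), so $\theta_2\approx1.05$. When $b\ne0$, the leading terms of (7) are minimized at
$$L=\gamma_d^{-1}\left(\frac{d\sigma^2\omega_d}{4b^2}\right)^{1/(d+4)}\{nf(z)\}^{4/\{d(d+4)\}}.$$

**Theorem 5.** *Let $f$ and $\mu$ be as in Theorem 4, and put $L=\sqrt{2\Lambda}$. Suppose that $L\to\infty$, $L^d/n\to0$, and $B$ is bounded by a power of $\Lambda$. For every $\varepsilon\in(0,1)$, with probability tending to one,*
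$$\mathcal N_{\lfloor(1-\varepsilon)L\rfloor}\subset\mathcal N^{(j)}_\Lambda\subset\mathcal N_{\lfloor(1+\varepsilon)L\rfloor},\qquad j=1,\dots,B.\tag{9}$$
*If also $L=O(n^{4/\{d(d+4)\}})$, then the stochastic estimator satisfies (8).*

## 5. Conclusions

The topological distance $L$ acts as a bandwidth of order $Ln^{-1/d}$. This determines when crystallization learning is consistent and shows that it can attain the minimax rate without any smoothness of the feature density. At continuity points, the degree weights cost a factor $\theta_d$ in variance, and the stochastic search is equivalent to the deterministic one to first order.

Our results concern a fixed dimension, an interior target and a deterministic choice of $L$ or $\Lambda$. They do not cover boundary points, cross-validated tuning or the hierarchical variant, and we do not have a closed form for $\gamma_d$.

## Appendix A. Proof of Theorem 1(i)

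We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### A.1 Estimates for a Poisson process

Let $\mathcal P$ be a Poisson process on $\mathbb R^d$ whose intensity function lies between two positive constants. In this subsection, all constants depend only on these bounds, on $d$, and on any displayed indices. Bounds proved at the origin therefore hold at every point.

Almost surely, the Delaunay simplices form a locally finite triangulation of $\mathbb R^d$, and any given point is interior to one of them. We take the target to be $0$ and abbreviate $\Delta(x,y)=\Delta(\mathcal S(x),\mathcal S(y))$.

For a compact set $A$, let $\rho(A)$ be the supremum of the radii of the empty balls meeting $A$. An empty ball can be shrunk toward any of its points. Hence $\min\{\rho(A),r\}$ is determined by the points within distance $2r$ of $A$. If $\rho(A)\ge r$, some cube of a fixed grid of side $r/(4\sqrt d)$ lies within distance $r$ of $A$ and contains no point. Therefore
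$$\mathbb P\{\rho(A)\ge r\}\le C(1+\operatorname{diam}(A)/r)^d e^{-cr^d}.\tag{10}$$

For $v\in\mathbb Z^d$, let $Q_v=v+[-1/2,1/2]^d$, and let $M_v$ count the simplices meeting $Q_v$. If $N$ points lie within distance $2\rho(Q_v)$ of $Q_v$, then $M_v\le N^{d+1}$. Splitting according to $\lfloor\rho(Q_v)\rfloor$ and using (10) with Cauchy–Schwarz gives $\|M_v\|_q\le C_q$. Since $D(\xi)\ge1$ and $\sum_{\xi\in\mathcal P\cap Q_v}D(\xi)\le(d+1)M_v$, for each integer $k\ge0$ we obtain
$$\Big\|\sum_{\xi\in\mathcal P\cap Q_v}D(\xi)^k\Big\|_q\le C_{k,q},\qquad\Big\|\sum_{\xi\in\mathcal P\cap\mathcal B(0,r)}D(\xi)^k\Big\|_q\le C_{k,q}(1+r)^d.\tag{11}$$

**Lemma 1.** *We have $\|\Delta(x,y)\|_2\le C(1+|x-y|)$. There is $C_2$ such that, for $r\ge1$ and every $q\ge1$, with probability at least $1-C_qr^{-q}$, every simplex meeting $\mathcal B(0,r)$ has depth at most $C_2r$.*

*Proof.* The simplices containing a given point form a connected subgraph, because a small ball about that point remains connected when the faces of dimension at most $d-2$ are removed. Consequently, the simplices meeting a connected compact set form a connected subgraph. A simplex meeting $Q_v$ thus has depth at most $\sum_{u\in\pi_v}M_u$, where $\pi_v$ is a fixed shortest lattice path from $0$ to $v$. This proves the first claim.

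For the second claim, there are $O(r^d)$ relevant paths, each with $O(r)$ sites. Put $M_u'=M_u1_{\{\rho(Q_u)<\sqrt r\}}$. By (10), $M'_u=M_u$ at all these sites, except with probability at most $Cr^de^{-cr^{d/2}}$.

The variable $M'_u$ is determined by the points within distance $2\sqrt r$ of $Q_u$. Each path therefore splits into $O(\sqrt r)$ classes, each consisting of $O(\sqrt r)$ independent variables. By the Marcinkiewicz–Zygmund inequality, the centered sum along the path has $L^p$ norm at most $C_pr^{3/4}$ for $p\ge2$. The mean of the sum is at most $Cr$. Markov's inequality and a union bound show that some sum exceeds $(C+1)r$ with probability at most $C_pr^{d-p/4}$. Take $p$ large. ∎

**Lemma 2.** *For $\delta\in(0,1/4]$ there is $p_0=p_0(d,\delta)>0$ with the following property. Let $r>0$ and $J\ge1$. Suppose that for each $x$ there is an event $G_x$, determined by $\mathcal P\cap\mathcal B(x,r)$, with $\mathbb P(G_x^c)\le p_0$. Suppose that on $G_x$, every simplex meeting $\mathcal B(x,\delta r)$ is at distance at least $J$ from every simplex meeting $\partial\mathcal B(x,r)$. Then, for each integer $k\ge1$, with probability at least $1-2^{-k}$, every simplex not contained in $\mathcal B(0,(1+\delta)kr)$ has depth at least $(1-\delta)kJ$.*

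*Proof.* Let $\mathcal S_0=\mathcal S(0),\dots,\mathcal S_N$ be a chain of neighbors, with $y\in\mathcal S_N$ and $|y|>(1+\delta)kr$. Choose a continuous curve $g:[0,N+1]\to\mathbb R^d$ from $0$ to $y$ with $g([i,i+1])\subset\mathcal S_i$.

Set $a_0=0$ and $t_0=0$. For $j<k$, let $t_{j+1}$ be the last time at which $g$ is in $\mathcal B(a_j,r)$. Let $a_{j+1}$ be a point of $(\delta r/\sqrt d)\mathbb Z^d$ within distance $\delta r$ of $g(t_{j+1})$. Inductively $|a_j|\le(1+\delta)jr$, so $y\notin\mathcal B(a_j,r)$. Hence $t_j<t_{j+1}<N+1$ and $g(t_{j+1})\in\partial\mathcal B(a_j,r)$.

Because we use last exits, the $a_j$ are at mutual distances at least $r/2$. Consecutive ones are at most $2r$ apart. If $G_{a_j}$ occurs, then $\lfloor t_{j+1}\rfloor-\lfloor t_j\rfloor\ge J$. So $N\ge(1-\delta)kJ$ unless more than $\delta k$ of the events $G_{a_0},\dots,G_{a_{k-1}}$ fail.

There are at most $A^k$ lattice sequences with these spacing properties, where $A=A(d,\delta)$. In such a sequence, each ball $\mathcal B(a_j,r)$ meets at most $9^d$ of the balls, itself included. Among more than $\delta k$ indices we can therefore select at least $\delta k/9^d$ whose balls are disjoint, and the corresponding events are independent. The probability that some sequence has more than $\delta k$ failures is at most $(2A)^kp_0^{\delta k/9^d}$. This is at most $2^{-k}$ when $p_0$ is small. ∎

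Let $R_L$ be the smallest radius such that $\mathcal B(0,R_L)$ contains all circumballs of $\mathcal N_L$.

**Lemma 3.** *There is $C_1$ such that $\mathbb P(R_L>t)\le Ce^{-ct}$ for $L\ge1$ and $t\ge C_1L$. Moreover,*
$$\|R_L\|_q\le C_qL,\qquad\Big\|\sum_{\xi\in\mathbb V}D(\xi)^k\Big\|_q\le C_{k,q}L^d.\tag{12}$$

*Proof.* Apply Lemma 2 with $\delta=1/4$, $J=1$ and $G_x=\{\rho(\mathcal B(x,r/4))<r/4\}$. On $G_x$, no simplex meets both $\mathcal B(x,r/4)$ and $\partial\mathcal B(x,r)$. By (10), $\mathbb P(G_x^c)\le p_0$ for a large constant $r$.

Take $k=\lfloor2t/(5r)\rfloor$. If $C_1$ is large, then $3k/4>L$, so $\mathcal C_L\subset\mathcal B(0,t/2)$ with probability at least $1-2^{-k}$. If also $\rho(\mathcal B(0,t/2))<t/4$, then $R_L\le t$. The tail bound now follows from (10), and it implies the first bound in (12). For the second, split according to $\lceil R_L/(C_1L)\rceil$ and use (11) with Cauchy–Schwarz. ∎

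### A.2 Transfer to the sample

Let $A$ be a ball with $\pi=\mathbb P(x_1\in A)\le1/2$. Let $\mathbb X_A$ be the sample restricted to $A$, and let $\mathcal P_A$ be a Poisson process of intensity $nf$ on $A$. For every nonnegative functional $\Phi$,
$$E\Phi(\mathbb X_A)\le C\,E\Phi(\mathcal P_A),\qquad d_{\rm TV}(\mathbb X_A,\mathcal P_A)\le\pi.\tag{13}$$
Indeed, the two processes have the same law given their sizes. By Stirling's formula,
$$\frac{\mathbb P\{\mathrm{Bin}(n,\pi)=k\}}{\mathbb P\{\mathrm{Poi}(n\pi)=k\}}=\frac{\mathbb P\{\mathrm{Poi}(n(1-\pi))=n-k\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}\le C.$$
Also, $d_{\rm TV}\{\mathrm{Bin}(n,\pi),\mathrm{Poi}(n\pi)\}\le\pi$ (Barbour and Hall, 1984).

Call a crystal of depth $L$ *enclosed in $A$* if the target is interior to a simplex, every simplex of depth less than $L$ has $d+1$ neighbors, and all circumballs of the crystal lie in $A$. Such simplices remain Delaunay when the points outside $A$ are changed, and each facet belongs to at most two Delaunay simplices. By induction on depth, the event of being enclosed depends only on the points in $A$. On that event, so does the crystal.

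The map $x\mapsto n^{1/d}(x-z)$ preserves the triangulation and the weights $w_i,\ell_i$. Let $\mathcal P$ have intensity $f(z+n^{-1/d}\xi)$ on the image of $W$ and a fixed positive constant intensity elsewhere. Let $\mathcal E$ be the event that the sample crystal is enclosed in $W$. The corresponding event for $\mathcal P$ is $\{R_L\le r_0n^{1/d}\}$.

Take $c_0\le\min(1,r_0/C_1)$. For $1\le L\le c_0n^{1/d}$, Lemma 3 and (13) give
$$\mathbb P(\mathcal E^c)\le Ce^{-cn^{1/d}},\qquad\|T1_{\mathcal E}\|_q\le C_qLn^{-1/d},\qquad\Big\|1_{\mathcal E}\sum_{x_i\in\mathbb V}D_L(x_i)^k\Big\|_q\le C_{k,q}L^d.\tag{14}$$
The last bound controls both $\#\mathbb V$ and $\#\mathcal N_L$. We decrease $c_0$ so that $\mathbb P(\mathcal E)\ge1/2$ throughout this range.

Finally, put $c_1=1/C_2$. Lemmas 1 and 3, transferred by (13), give the inclusions in Theorem 1(i) when $L\ge C_2$. Smaller $L$ are covered by enlarging $C_q$. ∎

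## Appendix B. Proof of Theorem 1(ii)

We first consider Poisson processes $\mathcal P_n$ whose intensities satisfy $\sup|\lambda_n-1|\to0$, with any $L=L_n\to\infty$.

**Step 1: from points to balls.** Suppose that, for some $\gamma\in(0,\infty)$,
$$\Delta(0,Ly)/L\to|y|/\gamma\quad\text{in probability for every }y.\tag{15}$$
Cover a fixed ball by finitely many balls $\mathcal B(y_j,\varepsilon)$. By Lemma 1, with probability tending to one, each simplex meeting $\mathcal B(Ly_j,\varepsilon L)$ is within distance $C_2\varepsilon L$ of $\mathcal S(Ly_j)$. Since $\varepsilon$ is arbitrary, (15) holds uniformly over bounded $y$ and over all simplices containing $Ly$.

Thus, with probability tending to one, $\mathcal C_L$ covers $\mathcal B(0,(1-\varepsilon)\gamma L)$ and misses the sphere of radius $(1+\varepsilon/2)\gamma L$. Being connected, it lies inside that sphere. Bounding its circumradii by (10), we obtain
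$$\mathbb P\{\mathcal B(0,(1-\varepsilon)\gamma L)\subset\mathcal C_L,\ R_L\le(1+\varepsilon)\gamma L\}\to1.\tag{16}$$

**Step 2: constant intensity.** Let $\lambda_n\equiv1$ and let $e$ be a unit vector. The array $\Delta(ie,je)$ is stationary, ergodic, subadditive, nonnegative and integrable. By the subadditive ergodic theorem (Kingman, 1968), $\Delta(0,ke)/k$ converges almost surely to a finite constant. This constant is positive by Lemma 3 and independent of $e$ by isotropy. Call it $1/\gamma_d$.

Lemma 1 handles non-integer multiples of $e$. Hence (15) and (16) hold with $\gamma=\gamma_d$.

**Step 3: nearly constant intensity.** Fix $y\ne0$ and $\delta\in(0,1/8)$. For large $r$, put
$$k_1=\lfloor(1-\delta)r/\gamma\rfloor,\qquad k_2=\lceil3\delta r/\gamma\rceil,\qquad k_3=\lceil(1+\delta)r/\gamma\rceil.$$
Define two events in terms of crystals with target $x$:

- $G_x$: the crystal of depth $k_1$ is enclosed in $\mathcal B(x,(1-\delta/2)r)$, and that of depth $k_2$ covers $\mathcal B(x,2\delta r)$.
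- $G'_x$: the crystal of depth $k_3$ is enclosed in $\mathcal B(x,2r)$ and covers $\mathcal B(x,r)$.

They are determined by the points in $\mathcal B(x,r)$ and $\mathcal B(x,2r)$, respectively. For constant intensity, both probabilities tend to one as $r\to\infty$, by Step 2. On $\mathcal B(x,2r)$, the total variation distance between $\mathcal P_n$ and the unit-rate process is at most $Cr^d\sup|\lambda_n-1|$. For any $p>0$, we can therefore fix a large $r$ such that each event fails with probability at most $p$, for all $x$ and all large $n$.

On $G_x$, a simplex meeting $\mathcal B(x,\delta r)$ is within distance $k_2$ of $\mathcal S(x)$, whereas one meeting $\partial\mathcal B(x,r)$ is at distance more than $k_1$. For $p\le p_0$, Lemma 2 applies with $J=k_1-k_2\ge(1-5\delta)r/\gamma$ and $k=\lceil L|y|/\{(1+\delta)r\}\rceil-1$. With probability tending to one,
$$\frac{\Delta(0,Ly)}L\ge\frac{(1-\delta)(1-5\delta)}{1+\delta}\,\frac{|y|}\gamma-o(1).$$

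For the upper bound, divide the segment $[0,Ly]$ into $N=\lceil L|y|/r\rceil$ equal pieces with endpoints $a_j$. Then
$$\Delta(0,Ly)\le Nk_3+\sum_{j<N}\Delta(a_j,a_{j+1})1_{(G'_{a_j})^c}.$$
By Lemma 1 and Cauchy–Schwarz, the sum has mean at most $CNr\sqrt p$. Since $k_3\le(1+2\delta)r/\gamma$ for large $r$, Markov's inequality gives
$$\limsup_n\mathbb P\{\Delta(0,Ly)>(1+3\delta)L|y|/\gamma\}\le C\sqrt p/\delta.$$
Let $p\to0$ and then $\delta\to0$. This proves (15), and hence (16), for $\mathcal P_n$.

**Step 4: the sample.** Choose $r_n\to0$ with $r_n/h\to\infty$, and put $\nu=\{nf(z)\}^{1/d}$, so that $\nu h=\gamma_dL$. Let $\lambda_n(\xi)=f(z+\xi/\nu)/f(z)$ on $\mathcal B(0,\nu r_n)$, and let $\lambda_n=1$ elsewhere. Continuity gives $\sup|\lambda_n-1|\to0$.

By (13), the points $\nu(x_i-z)$ can be coupled with $\mathcal P_n$ so that they agree on this ball with probability tending to one. By (16), the Poisson crystal is enclosed in the ball with probability tending to one. The two crystals then coincide, which proves the theorem. ∎

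## Appendix C. Proof of Theorem 2

Put $\xi_i=n^{1/d}(x_i-z)$, so that the target is $0$. Define
$$\Gamma=\min_\beta\sum_{\mathbb V}w_i(1+\beta^{\mathsf T}\xi_i)^2,\qquad\tau=\max\{|\xi|^2/m:\xi\text{ is a vertex of }\mathcal S(0)\},$$
with $m$ computed in these coordinates. Let $k^*$ be the largest $k\ge1$ such that $\mathcal B(0,2\rho(\{0\})/\sqrt k)$ contains at least $k$ points, and let $k^*=0$ if there is no such $k$. The quantities $\Gamma,\tau,k^*$ are scale invariant.

Fix small balls $\mathcal B_0,\dots,\mathcal B_d\subset\{1/4\le|u|\le1\}$ centered at the vertices of a regular simplex. We choose them so that every affine function with coefficient vector of norm one has absolute value at least $c$ throughout one of them.

**Lemma 4.** *Suppose that the target is interior to a Delaunay simplex.*

*(i) We have $1/\#\mathbb V\le U\le\#\mathcal N_L/\Gamma$, $\ \Gamma\ge e^{-\tau}$, and $\tau\le\min(\#\mathbb V,2k^*+2)$.*

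*(ii) Suppose that $\mathcal B(0,t)\subset\mathcal C_L$, $\#\mathbb V\le At^d$, and each $t\mathcal B_j$ contains at least $t^d/A$ points. Then*
$$|\ell_i|\le C(d,A)\,t^{-d}D_L(\xi_i)(1+|\xi_i|/t).$$

*Proof.* For any $t>0$, put $a_i=(1,\xi_i^{\mathsf T}/t)^{\mathsf T}$ and $\mathbf G=\sum_{\mathbb V}w_ia_ia_i^{\mathsf T}$. This matrix is invertible, since $\mathbb V$ contains the vertices of a simplex, and
$$\ell_i=w_i\,e_1^{\mathsf T}\mathbf G^{-1}a_i.\tag{17}$$

(i) The lower bound on $U$ follows from $\sum\ell_i=1$. The upper bound follows from $w_i\le\#\mathcal N_L$ and
$$\sum_{\mathbb V}\ell_i^2/w_i=e_1^{\mathsf T}\mathbf G^{-1}e_1=1/\Gamma.$$
An affine function equal to one at $0$ is at least one at some vertex of $\mathcal S(0)$. That vertex has weight at least $e^{-\tau}$, so $\Gamma\ge e^{-\tau}$.

The definition of $m$ gives $\tau\le\#\mathbb V$. It also shows that at least half of the points of $\mathbb V$ satisfy $|\xi_i|^2\le2m$. The vertices of $\mathcal S(0)$ have norm at most $2\rho(\{0\})$. If $\tau>2k$, then at least $k$ points therefore satisfy $|\xi_i|^2\le2m<4\rho(\{0\})^2/k$, and so $k\le k^*$.

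(ii) The points of $t\mathcal B_0$ and the bound on $\#\mathbb V$ give $m\ge t^2/(16A^2)$. Hence all points of $\mathcal B(0,t)$ have weight at least $e^{-16A^2}$. By the choice of the $\mathcal B_j$, the smallest eigenvalue of $\mathbf G$ is at least $c(d,A)t^d$. Now apply (17). ∎

**Lemma 5.** *For $1\le L\le c_0n^{1/d}$, we have $\|U1_{\mathcal E}\|_q\le C_qL^{-d}$.*

*Proof.* Consider first the Poisson process of Appendix A.2. If $k^*=k\ge1$, then either $\rho(\{0\})\ge k^{(d+1)/(2d)}/2$, or $\mathcal B(0,k^{1/(2d)})$ contains at least $k$ points. Thus
$$\mathbb P(k^*=k)\le C\exp(-ck^{(d+1)/2})+(C\sqrt k)^k/k!.$$
This decays faster than any exponential, so for the Poisson process
$$Ee^{qk^*}\le C_q.\tag{18}$$
By Lemma 4(i) and (13), the sample satisfies $\|e^\tau1_{\mathcal E}\|_q\le C_q$.

Let $\mathcal G_L$ be the event on which $\mathcal E$, the inclusions of Theorem 1(i), and the hypotheses of Lemma 4(ii) with $t=c_1L$ all hold. For a large constant $A$, Theorem 1(i), (14) and Chernoff's bound for binomial counts give $\mathbb P(\mathcal G_L^c)\le C_pL^{-p}$ for every $p$. By Lemma 4,
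$$U1_{\mathcal E}\le CL^{-2d}1_{\mathcal E}\sum_{\mathbb V}D_L(\xi_i)^2+\#\mathcal N_L\,e^\tau1_{\mathcal E\setminus\mathcal G_L}.$$
The claim follows from (14) and Hölder's inequality, with $p$ large. ∎

**Lemma 6.** *If $|\mu|\le M$ on $W$, $E\mu(x_1)^2\le M^2$ and $1\le L\le c_0n^{1/d}$, then*
$$E\big[\{\hat\mu(z)-\mu(z)\}^21_{\mathcal E^c}\big]\le C(\sigma^2+M^2)e^{-cn^{1/d}}.$$

*Proof.* We use the original coordinates. The conditional risk given the features is at most
$$\sigma^2U+2U\sum_i\mu(x_i)^2+2M^2.$$
By symmetry and (14), it suffices to prove that $E'(U1_{\mathcal E^c})\le Ce^{-cn^{1/d}}$, where $\mathbb P'$ is either $\mathbb P$ or $\mathbb P(\cdot\mid x_1=x)$, uniformly in $x\notin W$.

In the second case, $\mathbb X_W$ has its conditional law given $x_1\notin W$, an event of probability at least $1/2$. Hence the first inequality in (13) for $W$, and with it the bound on $\mathbb P(\mathcal E^c)$, also hold under $\mathbb P'$.

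Let $F=\{\rho(\{z\})<r_0/2\}$. This event is determined by $\mathbb X_W$, and on it so is $k^*$. By (10) and (18), for some $c_2>0$,
$$\mathbb P'(F^c)\le Ce^{-c_2n},\qquad E'(e^{qk^*}1_F)\le C_q.$$

Put $\varepsilon=c_2/2$. Let $F'$ be the event that some slab $\{x:|1+\beta^{\mathsf T}(x-z)|\le\delta\}$ contains at least $\varepsilon n/4$ of $x_2,\dots,x_n$. We claim that $\mathbb P'(F')\le Ce^{-2n}$ for a small constant $\delta\in(0,1/2)$.

Choose $p>0$ with $2(2p)^{\varepsilon/4}\le e^{-2}$, and then $R$ with $\mathbb P(|x_2-z|>R)\le p$. A slab meeting $\mathcal B(z,R)$ has $|\beta|\ge1/(2R)$, so its width is at most $4\delta R$. By compactness, its intersection with that ball lies in one of finitely many fixed slabs of width $5\delta R$. Since $f$ is integrable, for small $\delta$ each of these meets the ball in a set of probability at most $p$. A union bound gives $\mathbb P'(F')\le C2^n(2p)^{\varepsilon n/4}$, which proves the claim.

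Suppose that $n\ge4/\varepsilon$, that $\tau>\varepsilon n$, and that $F'$ fails. Then $\#\mathbb V>\varepsilon n$, and at least half of the points of $\mathbb V$ have weight at least $e^{-2}$. At least $\varepsilon n/4$ of these are among $x_2,\dots,x_n$, so no slab contains them all. Thus $\Gamma\ge e^{-2}\delta^2$. Since $\#\mathcal N_L\le n^{d+1}$ and $\tau\le n$, Lemma 4(i) gives, in all cases,
$$U\le n^{d+1}\big(e^{2k^*+2}1_F+e^{\varepsilon n}1_{F^c}+e^2\delta^{-2}+e^n1_{F'}\big).$$
Multiply by $1_{\mathcal E^c}$ and take expectations, using Cauchy–Schwarz for the first term. This gives the required bound. For $n<4/\varepsilon$, use $U\le n^{d+1}e^n$. ∎

The next lemma places no upper restriction on $L$.

**Lemma 7.** *There is $\eta\in(0,1)$ such that, for all $n\ge c_0^{-d}$ and $L\ge1$, with $L'=\min(L,\lfloor c_0n^{1/d}\rfloor)$,*
$$\mathbb P\Big\{\sum_{|\xi_i|\le\eta L'}|\ell_i|\le\tfrac12\Big\}\ge\tfrac12.$$

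*Proof.* Take $\eta<c_1$. On $\mathcal G_{L'}$, the crystal of depth $L$ satisfies the hypotheses of Lemma 4(ii) with $t=c_1L'$ and a possibly larger constant $A$. Indeed, it contains the crystal of depth $L'$, and if $L>L'$ then $\#\mathbb V\le n\le Ct^d$.

On this event, points with $|\xi_i|\le\eta L'$ are interior to $\mathcal C_{L'}$, so $D_L(\xi_i)=D_{L'}(\xi_i)$. By (11) and (13),
$$E\Big(1_{\mathcal G_{L'}}\sum_{|\xi_i|\le\eta L'}|\ell_i|\Big)\le C(1/L'+\eta)^d.$$
The sum therefore exceeds $1/2$ with probability at most $C/L'+C(1/L'+\eta)^d$. This is at most $1/2$ when $L'\ge L_0$, for a large constant $L_0$ and all small $\eta$.

If $L'<L_0$, the sum is empty except with probability at most $C(\eta L_0)^d$. Decreasing $\eta$ completes the proof. ∎

**Completion of the proof.** Let $\mathsf b_n=\sum_i\ell_i\mu(x_i)-\mu(z)$ be the conditional bias. Then
$$E\{\hat\mu(z)-\mu(z)\}^2=\sigma^2EU+E\mathsf b_n^2.\tag{19}$$
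For $\mu\in\mathcal F(s,H)$, (4) and Cauchy–Schwarz give
$$\mathsf b_n^2\le H^2\,U\,\#\mathbb V\,T^{2s}\quad\text{on }\mathcal E.\tag{20}$$
Lemma 5, (14) and Hölder's inequality bound the risk on $\mathcal E$ by the right side of (6). Lemma 6 with $M=3H$ does the same on $\mathcal E^c$, because $L^{-d}\ge n^{-1}$ and $(L^d/n)^{2s/d}\ge n^{-4/d}$.

For the lower bound, Lemma 4(i), Cauchy–Schwarz and (14) give
$$EU\ge\mathbb P(\mathcal E)^2/E(\#\mathbb V\,1_{\mathcal E})\ge cL^{-d}.\tag{21}$$
Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. It satisfies $|\psi(u)-1|\le C\min(|u|^2,1)\le C|u|^s$. With $t=\eta Ln^{-1/d}$, the function $\mu(x)=cHt^s\psi((x-z)/t)$ therefore belongs to $\mathcal F(s,H)$ for a small constant $c$.

By Lemma 7, $|\mathsf b_n|\ge\mu(z)/2$ with probability at least $1/2$. Together with (19) and (21), this proves the left side of (6). ∎

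## Appendix D. Proof of Theorem 3

**(a)$\Rightarrow$(b).** Decrease $r_0$ so that $\mu$ is bounded on $W$. By Lemmas 5 and 6, it suffices to show that $E(\mathsf b_n^21_{\mathcal E})\to0$. Put $t=C_1Ln^{-1/d}\to0$ and
$$Z=\sum_{|x_i-z|\le t}\{\mu(x_i)-\mu(z)\}^2.$$
Since $z$ is a Lebesgue point and $f,\mu$ are bounded on $W$, we have $EZ=o(L^d)$ and $EZ^2\le(EZ)^2+O(EZ)=o(L^{2d})$. On $\mathcal E$, (4) and Cauchy–Schwarz give
$$\mathsf b_n^2\le UZ+4\sup_W\mu^2\cdot U\,\#\mathbb V\,1_{\{T>t\}}.$$
The expectations of both terms on $\mathcal E$ tend to zero, by Lemma 5, (14) and Theorem 1(i). The moment condition on $\mu$ is used only on $\mathcal E^c$, whose probability tends to zero.

**(b)$\Rightarrow$(c).** This is immediate.

**(c)$\Rightarrow$(a).** If $L$ is bounded along a subsequence, then (19) and (21) contradict (c). If $L\ge c'n^{1/d}$ along a subsequence for some $c'>0$, then eventually $\eta L'n^{-1/d}\ge t$ along it, for a fixed $t>0$. For $\mu(x)=\psi((x-z)/t)$, Lemma 7 gives $E\mathsf b_n^2\ge1/8$ along that subsequence, which again contradicts (c). ∎

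## Appendix E. Proof of Theorem 4

Put $t=\gamma_dL$ and $u_i=(x_i-z)/h$.

**Lemma 8.** *Under the assumptions of Theorem 1(ii), for $k=0,1,2$ and every continuous $\varphi$,*
$$t^{-d}\sum_{x_i\in\mathbb V}D_L(x_i)^k\varphi(u_i)\to\kappa_k\int_{|u|\le1}\varphi(u)\,du\quad\text{in probability}.$$

*Proof.* By Step 4 of Appendix B, we may replace the rescaled sample by $\mathcal P_n$, and $u_i$ by $\xi/t$. Couple $\mathcal P_n$ with a unit-rate process $\mathcal P^0$ by thinning a common Poisson process. Let $Z_v=\sum_{\xi\in\mathcal P_n\cap Q_v}D(\xi)^k$, and define $Z_v^0$ in the same way from $\mathcal P^0$.

These variables agree if $\rho(Q_v)<r$ for $\mathcal P^0$ and the two processes agree within distance $2r$ of $Q_v$. Letting $n\to\infty$ and then $r\to\infty$ gives $\sup_v\mathbb P(Z_v\ne Z_v^0)\to0$. By (11), $\sup_vE|Z_v-Z_v^0|\to0$.

The field $(Z^0_v)$ is stationary and ergodic with mean $\kappa_k$. For every axis-parallel box $A$, the mean ergodic theorem therefore gives
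$$t^{-d}\sum_{\xi\in\mathcal P_n\cap tA}D(\xi)^k\to\kappa_k\operatorname{vol}(A)\quad\text{in }L^1.$$
Here the cubes meeting the boundary of $tA$ contribute $O(1/t)$ in mean. Bounding the Riemann integrable function $\varphi1_{\mathcal B(0,1)}$ above and below by step functions, we obtain
$$t^{-d}\sum_{\xi\in\mathcal P_n\cap\mathcal B(0,t)}D(\xi)^k\varphi(\xi/t)\to\kappa_k\int_{|u|\le1}\varphi\quad\text{in probability}.$$

By (16), with probability tending to one, every point with $|\xi|<(1-\varepsilon)t$ lies in $\mathbb V$ and has $D_L(\xi)=D(\xi)$, while no point with $|\xi|>(1+\varepsilon)t$ lies in $\mathbb V$. Since $D_L\le D$, (11) shows that the remaining annulus contributes at most $O(\varepsilon+1/t)$ in absolute mean to either normalized sum. Let $\varepsilon\to0$. ∎

Lemma 8 with $k=0$ gives $m/h^2\to d/(d+2)$ in probability, this being the mean of $|u|^2$ over the unit ball. Let
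$$\varphi_0(u)=\exp\{-(d+2)|u|^2/d\},\qquad I_0=\int_{|u|\le1}\varphi_0,\qquad s_K=\int u_1^2K(u)\,du.$$
With probability tending to one, $\max_{\mathbb V}|u_i|\le2$. Hence $w_i=D_L(x_i)\varphi_0(u_i)\{1+o_p(1)\}$, uniformly over $\mathbb V$.

Take $a_i=(1,u_i^{\mathsf T})^{\mathsf T}$ in (17). Lemma 8 with $k=1$ gives
$$t^{-d}\mathbf G\to\kappa_1I_0\operatorname{diag}(1,s_K,\dots,s_K)\quad\text{in probability}.$$
Therefore, uniformly over $\mathbb V$,
$$\ell_i=\frac{D_L(x_i)}{\kappa_1t^d}\left\{\frac{\varphi_0(u_i)}{I_0}+o_p(1)\right\}.$$
Further applications of Lemma 8 give
$$t^dU=\omega_d+o_p(1),\qquad\sum_i\ell_iu_iu_i^{\mathsf T}=s_K\mathbf I_d+o_p(1),\qquad\sum_i|\ell_i|=O_p(1).\tag{22}$$
By (4), (22) and the second-order Taylor expansion of $\mu$ at $z$,
$$\mathsf b_n=bh^2+o_p(h^2).\tag{23}$$

For a small $r_0$, condition (A) holds and $\mu\in\mathcal F(2,H)$ for some $H$. Lemma 5, (14) and (20) show that $t^dU1_{\mathcal E}$ and $h^{-4}\mathsf b_n^21_{\mathcal E}$ are bounded in $L^2$, and hence uniformly integrable. Their means thus converge to $\omega_d$ and $b^2$. By Lemma 6, the contribution of $\mathcal E^c$ is $o(L^{-d})$. This proves (7).

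Finally, (14) with $k=4$ gives $\max_iD_L(x_i)=O_p(L^{d/4})$, so $\max_i\ell_i^2/U\to0$ in probability. The errors are i.i.d. with finite variance, so Lindeberg's condition holds conditionally on the features, in probability. It follows that $\sum_i\ell_i\epsilon_i/(\sigma\sqrt U)\to N(0,1)$ in distribution. The additional restriction on $L$ says that $t^{d/2}h^2=O(1)$, and (8) follows from (22) and (23). ∎

## Appendix F. Proof of Theorem 5

Condition on the features and consider one run. Each pair of neighbors is tried at most once. We may therefore assign in advance an independent standard exponential variable to each pair, and a random ordering of the neighbors to each simplex. The loss of a proposal is the corresponding exponential variable multiplied by the depth of the proposed simplex.

Fix $\delta\in(0,1/4)$ and put $L_-=\lfloor(1-\delta)L\rfloor$. With no energy constraint, the search is breadth first, and its tree is independent of the exponential variables. In that tree, the energy of a simplex of depth $k$ has the law of $\sum_{i\le k}i\zeta_i$, where the $\zeta_i$ are independent standard exponentials. For $k=L_-$, its mean is $(1-\delta)^2\Lambda\{1+o(1)\}$.

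By Bernstein's inequality, for large $L$ and outside an event of probability at most $2\#\mathcal N_{L_-}e^{-c_\delta L}$, both of the following hold:

- every simplex of depth at most $L_-$ has energy at most $\Lambda$;
- every simplex of depth $L_-$ has energy at least $(1-3\delta)\Lambda$.

In that case, the constrained search agrees with the unconstrained one until all of $\mathcal N_{L_-}$ has been accepted.

Suppose that it later accepts a simplex of depth at least $L_-+k$. After its last visit to depth $L_-$, the ancestral chain of that simplex makes at least $k$ steps, all to depths greater than $L_-$. The exponential variables of the first $k$ of these steps must then sum to at most $3\delta\Lambda/L_-\le3\delta L$.

There are at most $\#\mathcal N_{L_-}(d+1)^k$ self-avoiding chains of $k$ steps starting in $\mathcal N_{L_-}$. For each, the probability of so small a sum is at most $(3\delta L)^k/k!\le(3e\delta L/k)^k$. With $k=\lceil6e(d+1)\delta L\rceil$, the total probability is at most $\#\mathcal N_{L_-}2^{-k}$.

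By Theorem 1(i), $\#\mathcal N_{L_-}=O_p(L^d)$, and $B$ grows at most polynomially in $L$. A union bound over the runs, with $\delta$ small in terms of $\varepsilon$, proves (9).

On the event (9), the averaged multiplicities lie between $D_{\lfloor(1-\varepsilon)L\rfloor}$ and $D_{\lfloor(1+\varepsilon)L\rfloor}$. Likewise, the inclusion frequencies lie between the indicators of the two vertex sets. For $\varphi\ge0$, Lemma 8 at these two depths bounds the corresponding normalized sums by quantities with limits $\kappa_k\int_{|u|\le1\pm\varepsilon}\varphi$.

Let $\varepsilon\to0$, and split a general $\varphi$ into its positive and negative parts. This proves Lemma 8 for the stochastic estimator, with inclusion frequencies when $k=0$ and averaged multiplicities when $k=1,2$. The bounds on $\max|u_i|$ and on the largest multiplicity also follow from (9). These are the only properties of the crystal used to derive (22), (23) and (8). ∎

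## References

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.

J. Bettinger, F. Portier, and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

G. Grimmett and H. Kesten. First-passage percolation, network flows and electrical resistances. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66:335–366, 1984.

J. Gu and G. Yin. Crystallization learning with the Delaunay triangulation. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139:3854–3863, 2021.

J. Gu and G. Yin. Hierarchical and stochastic crystallization learning: geometrically leveraged nonparametric regression with Delaunay triangulation. *Journal of Machine Learning Research*, 26(242):1–25, 2025.

A. J. Hu, A. Green, and R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.

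S. J. Hwang, S. B. Damelin, and A. O. Hero. Shortest path through random points. *Annals of Applied Probability*, 26:2791–2823, 2016.

J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society, Series B*, 30:499–510, 1968.

A. Okabe, B. Boots, K. Sugihara, and S. N. Chiu. *Spatial Tessellations*. Wiley, second edition, 2000.

M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13:277–303, 2003.

L. P. R. Pimentel and R. Rossignol. Greedy polyominoes and first-passage times on random Voronoi tilings. *Electronic Journal of Probability*, 17(12):1–31, 2012.

D. Ruppert and M. P. Wand. Multivariate locally weighted least squares regression. *Annals of Statistics*, 22:1346–1370, 1994.

B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association*, 91:267–275, 1996.

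C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.

M. Q. Vahidi-Asl and J. C. Wierman. First-passage percolation on the Voronoi tessellation and Delaunay triangulation. In *Random Graphs '87*, pages 341–359. Wiley, 1990.

M. Q. Vahidi-Asl and J. C. Wierman. A shape result for first-passage percolation on the Voronoi tessellation and Delaunay triangulation. In *Random Graphs*, volume 2, pages 247–262. Wiley, 1992.
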